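# AWGN Channel under On-Off Amplitude Constraints: More Energy Can Mean Fewer Mass Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the AWGN channel with a batteryless transmitter that, in each channel use, harvests energy $a^2$ with probability $p$ and nothing otherwise. Only the transmitter observes the arrivals, and it does so causally. For $p=1$, the number of mass points of the optimal input is known to grow one at a time with $a$. We show that this structure does not extend to $p<1$. For all sufficiently small $p$, we exhibit four ranges of $a$, in increasing order, on which the optimal input has exactly two, three, five and four mass points. As $p\to0$, the first two transitions occur at $a^2=\frac13\log(12/p)+o(1)$ and $a=\sqrt{2\log(1/p)}+1.5176\ldots+o(1)$. For every fixed $p\in(0,1)$, the number of mass points is even for all large $a$. Finally, the largest amplitude at which binary signaling is optimal is not monotone in $p$, contrary to a numerical observation of Ozel and Ulukus.

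## I. Introduction

A transmitter that harvests energy but cannot store it must fit each code symbol to the energy that has just arrived. Ozel and Ulukus [1] modeled such a transmitter by the channel

$$Y_k=X_k+Z_k,\qquad |X_k|\le A_k,$$

where the $Z_k$ are independent standard Gaussians. The amplitude constraints $A_k$ are i.i.d., known causally to the transmitter, and unknown to the receiver. We study their on-off case, in which $A_k=a>0$ with probability $p$ and $A_k=0$ otherwise. A Shannon strategy [2] is then a number $T\in[-a,a]$ that is sent if energy arrives. The capacity is $C=\max I(T;Y)$, and we write $\mathcal S$ for the support of the optimal $T$.

For $p=1$, Smith [3] proved that $\mathcal S$ is finite. Sharma and Shamai [4] conjectured that $|\mathcal S|$ never decreases with $a$ and grows by one at each transition. The end of the binary range was characterized in [4], [5], and $|\mathcal S|$ was bounded by zero counting in [6]. Barletta and Dytso [7] showed that all changes of cardinality take place at the origin, and the first transitions were certified in [8]. Recently, Fan, Zou, Gao and Wang [9] proved the conjecture: $|\mathcal S|$ runs through $2,3,4,\ldots$ in order.

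For $p<1$, the evidence we are aware of is numerical. In [1], the optimal input for $p=1/2$ is found to be binary, ternary and quaternary as $a$ grows. The same paper introduces $U(p)$, the largest amplitude at which the equiprobable input on $\pm a$ is optimal, and reports that it decreases with $p$. The channel from $T$ to $Y$ is also an on-off fading channel with the fading unknown to the receiver. Its rates under an average power constraint are discussed in [10].

It is natural to hope that the finiteness statement of [1] can be strengthened to the description in [9]. We show that it cannot. With natural logarithms, and with $\varphi$ and $\Phi$ the standard Gaussian density and distribution function, let

$$b=\sqrt{2\log\frac{1-p}{p}},\qquad \kappa=\min_{s\in\mathbb R}\Big(s+\frac{2\varphi(s)}{\Phi(s)}\Big)=1.5176\ldots \tag{1}$$

Theorem 1 gives the following picture for all sufficiently small $p$. Here $\delta>0$ and $x_4>2.9$ are absolute constants, $0<t<a$, and $o(1)$ neighborhoods of the first two transitions are excluded.

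| Range | Support | Size |
|---|---|---|
| $a^2<\frac13\log(12/p)$ | $\{\pm a\}$ | 2 |
| $a^2>\frac13\log(12/p)$ and $a<b+\kappa$ | $\{0,\pm a\}$ | 3 |
| $b+\kappa<a\le b+\kappa+\delta$ | $\{0,\pm t,\pm a\}$ | 5 |
| $b+x_4-\delta\le a\le b+x_4+\delta$ | $\{\pm t,\pm a\}$ | 4 |

Thus new mass points can appear away from the origin, and more energy can reduce their number. We do not give an explicit bound on how small $p$ must be, and we do not determine the support between the last two ranges.

We then turn to other arrival probabilities. Theorem 2 shows that $U$ is not monotone. Theorem 3 shows that for every $p\in(0,1)$, the cardinality $|\mathcal S|$ is even for all large $a$.

Several ingredients have precedents. The scale $\sqrt{2\log(1/p)}$ is familiar from sparse Gaussian mixtures [11]. The mass $1/e$ that appears below is the optimal duty cycle of the Poisson channel without dark current [12]. Posterior mean formulas and zero counting are used for $p=1$ in [5]–[7], and a different half-line limit is used in [9].

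## II. On-Off Amplitude Constraints

We write $Q=1-\Phi$, $\varphi_t(y)=\varphi(y-t)$ and $u_+=\max(u,0)$. The variable $Z$ is standard Gaussian. For a measure $\nu$, we write $|\nu|$ for its mass and $g_\nu=\int\varphi_u\,d\nu(u)$. The *binary input* is the equiprobable distribution on $\pm a$.

### A. On-Off Amplitude Constrained AWGN Channel

For an input distribution $F$ on $[-a,a]$, the channel law, the output density and the mutual information density are

$$W_t=(1-p)\varphi+p\varphi_t,\qquad f=(1-p)\varphi+pg_F,\qquad i(t)=D(W_t\|f).$$

The mutual information is weakly continuous in $F$. It is strictly concave, because $h(Y|T)$ is linear in $F$ and the map $F\mapsto f$ is injective. Hence the optimal input exists, and it is unique and symmetric.

We use the standard optimality condition [1, Theorem 1], [3]: $F$ is optimal if and only if it is supported on the maximizers of $i$ in $[-a,a]$. Moreover, $C\le\max_{|t|\le a}i(t)$ for every $F$, with equality at the optimum. We do not use the finiteness theorem of [1].

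The function $k(u,v)=u\log(u/v)-u+v$ is nonnegative, jointly convex, homogeneous, and at most $(u-v)^2/v$. Therefore, for every Borel set $B$ and every $n>0$,

$$i(t)=\int k(W_t,f)\,dy\ge k\big(W_t(B),f(B)\big), \tag{2}$$

$$k(n+u,n+v)\le\min\{k(u,v),\,(u-v)^2/n\}. \tag{3}$$

Finally, let $\Delta(a,p)=i(a)-i(0)$, evaluated at the binary input. If $\Delta<0$, the binary input is not optimal.

### B. Static Amplitude Constrained AWGN Channel

For $p=1$, the capacity is $C_{Sm}(a)=\log a+O(1)$ as $a\to\infty$. By [5, Theorems 2 and 4],

$$\text{the binary input is optimal}\iff\Delta(a,1)\ge0\iff a\le a_1, \tag{4}$$

where $a_1=U(1)=1.6659\ldots$. A certified enclosure of $a_1$ is given in [8, Theorem 1].

We also need two numerical bounds. Since $2/(1+w)\le2-\frac32w+\frac12w^2$ for $w\ge0$,

$$\operatorname{sech}x\le2e^{-|x|}-\tfrac32e^{-3|x|}+\tfrac12e^{-5|x|}.$$

Substituting $\mathbb Ee^{-c|Z|}=2e^{c^2/2}Q(c)$ gives

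$$\mathbb E\operatorname{sech}(1.2Z)<0.7,\qquad \mathbb E\operatorname{sech}(1.66Z)<0.585. \tag{5}$$

### C. Derivatives of the Mutual Information Density

Let $F$ be symmetric, $0<p<1$ and $t>0$. Put $L=\log\frac{1-p}p$, $\sigma(v)=1/(1+e^{-v})$ and

$$z=\frac Lt-\frac t2,\qquad V=t(Z-z),\qquad \rho=\sigma(V)=\frac{p\varphi_t(t+Z)}{W_t(t+Z)}.$$

With $\ell_t=\log(W_t/f)$, differentiation under the integral gives

$$i'(t)=p\,\mathbb E[Z\ell_t(t+Z)],\qquad i''(t)=p\,\mathbb E[(Z^2-1)\ell_t(t+Z)+Z^2\rho]. \tag{6}$$

The posterior mean of the transmitted symbol is $m(y)=\mathbb E[X|Y=y]=m^+(y)-m^-(y)$, where

$$m^\pm(y)=\frac{e^{-L}\int_{u>0}u\,e^{\pm uy-u^2/2}\,dF(u)}{1+e^{-L}\int e^{uy-u^2/2}\,dF(u)}\in[0,a]. \tag{7}$$

It is odd, and $m'(y)=\operatorname{Var}(X|Y=y)\le a\,(m(y)+2m^-(y))$. Write $M=m(t+Z)$ and $M^-=m^-(t+Z)$. Gaussian integration by parts turns (6) into

$$i'(t)=p\,\mathbb E[t\rho-M],\qquad i''(t)=p\,\mathbb E[Z^2\rho+Z(t\rho-M)]. \tag{8}$$

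We will use the bounds

$$p\le\mathbb E\rho\le e^{t^2-L},\qquad \mathbb EM^-\le\frac{e^{-L}}t,\qquad \mathbb E[|Z|M^-]\le\frac{(1+a)e^{-L}}t. \tag{9}$$

The bounds on $\mathbb E\rho$ follow from $\int\varphi_t^2/W_t\ge1$ and $\rho\le e^V$. For the other two, replace the denominator of (7) by $1$, shift $Z$ by $u$, and use $ue^{-ut}\le1/t$.

## III. Optimal Input with Rare Energy Arrivals

In this section $p<1/2$, so that $L=b^2/2$. The noise in the idle channel uses masks outputs with $|y|<b$, which makes intermediate symbols useless. We first prove a precise form of this statement. We then treat the cases $a-b\to-\infty$ and $a-b=O(1)$ separately.

### A. An Interval without Mass Points

**Lemma 1.** *Fix $R\ge3$ and $c>0$. There is $a_0$ with the following property. If $a_0\le a\le b+R$ and $F$ is a symmetric input with $F([a-R,a])\ge c$, then $i$ has no local maximum at any $t\in(0,a)$ with $t\le b-R$.*

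*Proof.* We take $a$ large. The constants $c_1,c_2>0$ depend only on $R$ and $c$.

*Case 1: $t\le0.6a$.* For $y\in[a-R-1,a-R]$ we have $0.95a\le y\le b$. The denominator of (7) is then at most $1+e^{y^2/2-L}\le2$, and the mass in $[a-R,a]$ gives $m(y)\ge c_1ae^{y^2/2-L}$. Since $m$ is odd and nonnegative on $(0,\infty)$,

$$\mathbb EM=2e^{-t^2/2}\int_0^\infty m(y)\varphi(y)\sinh(ty)\,dy\ge c_2a\,e^{-L-t^2/2}\sinh(0.95at).$$

Also,

$$\sinh(0.95at)\ge e^{0.9at}\sinh(0.05at)\ge0.05at\,e^{3t^2/2}.$$

By (9), $\mathbb EM\ge0.05c_2a^2\,t\,\mathbb E\rho>t\,\mathbb E\rho$. Thus $i'(t)<0$.

In the remaining cases $t>0.6a$. We assume $i'(t)=0$ and prove $i''(t)>0$.

*Case 2: $z\ge0.9t$.* Let $\mathbb E^*$ denote expectation after weighting by $\rho/\mathbb E\rho$. Since $\sigma$ is log-concave, the weighted law of $Z$ increases in likelihood ratio order with the parameter $z$.

At $z=0.9t$, the weighted density of $V$ is proportional to $\sigma(v)e^{-0.9v-v^2/(2t^2)}$, and its mean stays bounded as $t\to\infty$. Hence $\mathbb E^*Z\ge0.9t-O(1/t)$ for all $z\ge0.9t$. By Jensen's inequality,

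$$\mathbb E[(Z^2+tZ)\rho]\ge(1.71t^2-O(1))\,\mathbb E\rho.$$

On the other hand, $\mathbb EM=t\,\mathbb E\rho$ and $e^{-L}\le2p$. So (9) gives

$$\mathbb E[ZM]=\mathbb Em'(t+Z)\le at\,\mathbb E\rho+\frac{2a}te^{-L}\le\big(\tfrac53t^2+7\big)\mathbb E\rho.$$

Since $1.71>5/3$, (8) gives $i''(t)>0$.

*Case 3: $z<0.9t$.* We have $z=(b^2-t^2)/(2t)\ge b-t\ge R$, and therefore $a-t\le R+b-t\le2z$.

Because $\mathbb E[t\rho-M]=0$, we may replace $Z(t\rho-M)$ in (8) by $(Z-z)(t\rho-M)$. We then use

$$V\sigma(V)\ge V_+-|V|e^{-|V|},\qquad (Z-z)M\le a(Z-z)_++|Z-z|M^-$$

to obtain

$$\frac{i''(t)}p\ge\mathbb E[Z^2\rho]-(a-t)\,\mathbb E(Z-z)_+-\mathbb E\big[|V|e^{-|V|}\big]-\mathbb E\big[|Z-z|M^-\big].$$

The four terms are bounded as follows.

- The first is at least $z\varphi(z)/2$, since $\rho\ge1/2$ when $Z>z$.
- The second is at most $2\varphi(z)/z$, since $\mathbb E(Z-z)_+\le\varphi(z)/z^2$.
- The third is at most $200\varphi(z)/t$, since the density of $V$ is at most $t^{-1}\varphi(z)e^{0.9|v|}$.
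- The fourth is at most $3e^{-L}$ by (9). This is $o(\varphi(z))$, since $z^2/2\le0.81L$.

As $z\ge3$, we get $i''(t)/p\ge(\frac32-\frac23-o(1))\varphi(z)>0$. ∎

### B. Binary and Ternary Inputs

Let $\eta(u)=(1+u)\log(1+u)-u$. We first locate the sign change of $\Delta$.

**Lemma 2.** *Let $p\to0$, $a\to\infty$ and $pe^{3a^2}\to\gamma\in[0,\infty]$. Then eventually $\Delta>0$ if $\gamma<12$, and $\Delta<0$ if $\gamma>12$.*

*Proof.* Put $\xi=p(e^{aZ-a^2/2}-1)$ and $\xi'=p(e^{-aZ-a^2/2}-1)$. For the binary input, $i(a)=D(W_a\|\varphi)-D(f\|\varphi)$ and $i(0)=D(\varphi\|f)$. Hence $\Delta=\mathbb EG(\xi,\xi')$, where

$$G(u,v)=\frac{\eta(u)+\eta(v)}2-\frac{u+v}2\log\Big(1+\frac{u+v}2\Big).$$

Integrating the mixed partial derivative gives, for $u,v\ge-1/2$,

$$G(u,v)=G(u,0)+G(0,v)-\tfrac12uv+O\big(|uv|\min\{1,|u|+|v|\}\big). \tag{10}$$

The function $G_0(u)=-2G(u,0)$ satisfies

$$G_0(0)=G_0'(0)=0,\qquad G_0''(u)=\frac{u}{(1+u)(2+u)^2}.$$

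So $G_0(u)\sim u^3/24$ at zero. On $[0,\infty)$, it is convex and comparable to $\min\{u^3,u\}$. Put $J=\mathbb EG_0(\xi_+)$.

We now bound the mean of the remainder in (10). By symmetry, it suffices to consider $Z\ge0$, where $|\xi'|\le p$. Since $\mathbb E|\xi|\le2p$, the Cauchy–Schwarz inequality gives

$$p\,\mathbb E\big[|\xi|\min\{1,|\xi|\}\big]+p^2\,\mathbb E|\xi|=O\big(p^{3/2}\sqrt{J+p^3}\big).$$

Using $\xi\ge-p$ and $\mathbb E\xi\xi'=p^2(e^{-a^2}-1)$, we obtain, uniformly in $a$,

$$\Delta=\tfrac12p^2(1-e^{-a^2})-J+O\big(\sqrt p\,(p^2+J)\big). \tag{11}$$

Suppose that $0<\gamma<\infty$, and change measure so that $Z$ has mean $3a$. Under the new measure, $\xi/p\to\infty$ and $\xi\to0$ in probability, because $pe^{5a^2/2}$ has order $p^{1/6}$. Denoting its expectation by $\widetilde{\mathbb E}$, bounded convergence gives

$$J=p^3e^{3a^2}\,\widetilde{\mathbb E}\,\frac{G_0(\xi_+)}{(\xi+p)^3}=\Big(\frac\gamma{24}+o(1)\Big)p^2.$$

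The quantity $J$ is nondecreasing in $a$, because $u\mapsto G_0(u_+)$ is convex and $e^{aZ-a^2/2}$ increases with $a$ in convex order. Hence $J/p^2\to\gamma/24$ also for $\gamma=0$ and $\gamma=\infty$. The lemma follows from (11). ∎

**Lemma 3.** *Let $p\to0$ and $a-b\to-\infty$. If $a$ stays bounded, then eventually $\mathcal S=\{\pm a\}$. If $a\to\infty$, then eventually $\mathcal S=\{\pm a\}$ when $\Delta\ge0$, and $\mathcal S=\{0,\pm a\}$ when $\Delta<0$.*

*Proof.* First let $a$ be bounded. We may assume that it converges. For the binary input, (8) and dominated convergence give, locally uniformly in $(t,a)$,

$$p^{-2}i'(t)\to te^{t^2}-a\sinh(at),\qquad p^{-2}i''(t)\to(1+2t^2)e^{t^2}-a^2\cosh(at).$$

If $a\to0$, then $i$ is eventually convex on $[-a,a]$. Otherwise, the limiting slope at $t=a$ is $a\cosh(a^2)>0$, and

$$p^{-2}\big(i(a)-i(t)\big)\to\tfrac12\big(e^{at}-e^{t^2}+e^{-at}-e^{-a^2}\big)>0,\qquad 0\le t<a.$$

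In both cases $\pm a$ eventually maximize $i$, so the binary input is optimal.

Now let $a\to\infty$. Let $F$ be the best input on $\{0,\pm a\}$. It is symmetric and puts some total mass $q>0$ on $\pm a$. We claim that $q>1/4$.

Suppose instead that $\tau=q/(1-q)\le1/3$. Put $\bar W=(W_a+W_{-a})/2$ and $\zeta=\bar W/f-1$. Then $\varphi/f=1-\tau\zeta$ and $|\zeta|\le1/\tau$. The inequalities $u^2/(2+2|u|)\le\eta(u)\le u^2$ give

$$i(0)=\int\eta(-\tau\zeta)f\,dy\le2\tau(1+\tau)\,D(\bar W\|f)\le\tfrac89\,i(a).$$

This contradicts $i(0)=i(a)>0$, and proves the claim.

Lemma 1, with $R=3$ and $c=1/8$, now shows that all maximizers of $i$ lie in $\{0,\pm a\}$. So $F$ is optimal on $[-a,a]$. It is binary exactly when $\Delta\ge0$. ∎

### C. The Limiting Problem

Now let $a-b\to x\in\mathbb R$. For a nonzero compactly supported finite measure $\nu$, define

$$j_\nu(s)=\int_0^\infty\varphi_s(v)\Big(\log\frac{\varphi_s(v)}{g_\nu(v)}-1\Big)dv.$$

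We call $(\nu,\lambda)$ a *solution at $x$* if $\nu$ is such a measure on $(-\infty,x]$ and

$$|\nu|\le\tfrac12,\qquad\lambda\ge0,\qquad\lambda\big(\tfrac12-|\nu|\big)=0,$$

$$j_\nu\le\lambda\ \text{ on }(-\infty,x],\qquad j_\nu=\lambda\ \text{ on }\operatorname{supp}\nu.$$

**Lemma 4.** *There is exactly one solution $(\nu,\lambda)$ at each $x$. If $p\to0$ and $a-b\to x$, the optimal inputs have the following properties.*

1. *For some fixed $R$, eventually $\mathcal S\cap(0,b-R]=\emptyset$.*
2. *The restriction of $F$ to $(0,a]$, shifted by $-b$, converges weakly to $\nu$.*
3. *The functions $j_p(s)=(i(b+s)-i(0))/p$ converge to $j_\nu$, locally uniformly and with two derivatives.*
4. *$(C-i(0))/p\to\lambda$ and $i(0)/p\to2\int_0^\infty g_\nu$.*

*Proof. Step 1: convergence of $i$.* Take any symmetric inputs, optimal or not, whose shifts by $-b$ converge vaguely to some $\nu\ne0$. Then $g_F(b+v)\to g_\nu(v)$, and for some constant $K$,

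$$e^{-K(1+v^2)}\le g_F(b+v)\le\varphi\big((v-K)_+\big). \tag{12}$$

Put $n=e^L\varphi$, so that $W_t=p(n+\varphi_t)$ and $f=p(n+g_F)$. Note that

$$n(b+v)=(2\pi)^{-1/2}e^{-bv-v^2/2}$$

tends to $\infty$ for $v<0$ and to $0$ for $v>0$.

Let $t=0$, or let $t=b+s_p$ with $s_p\to s$. By (2), $i(t)/p=\int k(n+\varphi_t,n+g_F)\,dy$. By (3), the region $|y|\le b-1$ contributes at most $2e^{1/2-b}$. At $y=\pm(b+v)$ with $v>-1$, (3) and (12) bound the integrand by $K'(1+v^2)\varphi((v-K')_+)$ for a constant $K'$. Dominated convergence gives

$$\frac{i(0)}p\to2\int_0^\infty g_\nu,\qquad\frac{i(b+s_p)}p\to\int_0^\infty k(\varphi_s,g_\nu)+\int_0^\infty g_\nu.$$

Subtracting shows that $j_p\to j_\nu$ locally uniformly.

Next, $|\ell_{b+s}(b+v)|\le|\log(\varphi_s(v)/g_F(b+v))|=O(1+v^2)$. So dominated convergence also applies to both formulas in (6). Thus $j_p'$ and $j_p''$ converge locally uniformly, necessarily to $j_\nu'$ and $j_\nu''$.

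*Step 2: the optimal inputs keep mass near $b$.* For the binary input, Lemma 1 and Step 1 show that $\max_{|t|\le a} i(t)=O(p)$. Hence $C=O(p)$.

Suppose that the shifted optimal inputs converge vaguely to zero along a subsequence. For $B=(b+1,\infty)$, we then have $f(B)=o(p)$, because $Q(b+1)=o(p)$. But $W_a(B)/p\to Q(1-x)>0$. By (2), $C/p\ge i(a)/p\to\infty$, a contradiction.

*Step 3: limits are solutions.* By Step 2, every subsequence of optimal inputs has a further subsequence with a nonzero vague limit $\nu$ after shifting. Along it, Lemma 1 gives property 1, and hence property 2. Step 1 gives property 3.

The optimality condition says that $j_p\le(C-i(0))/p$ on the shifted input interval, with equality on the shifted support. Thus $(C-i(0))/p$ converges to some $\lambda\ge0$, with $j_\nu\le\lambda$ on $(-\infty,x]$ and equality on $\operatorname{supp}\nu$. Symmetry gives $|\nu|\le1/2$. If $\lambda>0$, the origin eventually has no mass, so $|\nu|=1/2$. Therefore $(\nu,\lambda)$ is a solution.

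*Step 4: uniqueness.* For two solutions $(\nu,\lambda)$ and $(\mu,\lambda')$,

$$\int j_\nu\,d(\nu-\mu)\ge\lambda(|\nu|-|\mu|)\ge0.$$

Adding the same inequality with the roles exchanged gives

$$\int_0^\infty(g_\nu-g_\mu)\log\frac{g_\nu}{g_\mu}\le0.$$

So $g_\nu=g_\mu$ on $(0,\infty)$, and hence everywhere by analyticity. Thus $\nu=\mu$ and $\lambda=\lambda'$. In particular, the whole sequence converges. ∎

### D. Solutions with One and Two Atoms

For $\nu=\alpha\delta_x$, direct integration gives

$$j_\nu(s)=\frac{x-s}2\,\Phi(s)\Big(x-s-\frac{2\varphi(s)}{\Phi(s)}\Big)-\Phi(s)\log(e\alpha). \tag{13}$$

The minimum in (1) is attained, since the function there tends to infinity in both directions. By (13), $(\alpha\delta_x,0)$ is a solution at $x$ if and only if $\alpha=1/e$ and $x\le\kappa$. In that case $j_\nu'(x)=\varphi(x)>0$.

To go beyond $\kappa$, we count zeros. Let $\theta=e^{-3/2}/\sqrt{2\pi}$.

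**Lemma 5.** *Suppose that $\lambda\ge0$ and that $g_\nu>\theta$ at every critical point of $g_\nu$. Then $j_\nu-\lambda$ has at most three real zeros, counted with multiplicity.*

*Proof.* Let $\psi(v)=-\lambda$ for $v<0$, and $\psi(v)=\log(\theta/g_\nu(v))-\lambda$ for $v>0$. From $\int_0^\infty(v-s)^2\varphi_s(v)\,dv=\Phi(s)-s\varphi(s)$ we get

$$\frac{j_\nu(s)-\lambda}{\varphi(s)}=\frac s2+\int_{\mathbb R}e^{sv-v^2/2}\psi(v)\,dv. \tag{14}$$

By hypothesis, $\{g_\nu>\theta e^{-\lambda}\}$ is a bounded interval. Let $v_1\le v_2$ be the positive parts of its endpoints. Then $v(v-v_1)(v-v_2)\psi(v)$ is nonnegative everywhere and positive for large $v$. Applying $\partial_s(\partial_s-v_1)(\partial_s-v_2)$ to (14) gives

$$\frac{v_1v_2}2+\int_{\mathbb R}v(v-v_1)(v-v_2)\,e^{sv-v^2/2}\psi(v)\,dv>0.$$

By Rolle's theorem, each of the three first-order operators lowers the number of zeros by at most one. ∎

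**Lemma 6.** *For some $s>1/2$, the solution at $x_4=s+2.4$ has $\lambda>0$ and $\operatorname{supp}\nu=\{s,x_4\}$. These two points are the only zeros of $j_\nu-\lambda$, and $j_\nu''(s)<0<j_\nu'(x_4)$.*

*Proof.* Put $d=2.4$. For $s\ge1/2$ and $\omega\in[0,1]$, consider

$$\nu=\tfrac12(1-\omega)\delta_s+\tfrac12\omega\,\delta_{s+d}.$$

We choose $\omega$ to equalize $j_1=j_\nu(s)$ and $j_2=j_\nu(s+d)$. We then choose $s$ to make $j_\nu'(s)$ vanish.

Write $w^2=\omega/(1-\omega)$, $\Lambda=e^{dZ-d^2/2}$ and $\beta=1-\log2<0.307$. For $0<\omega<1$,

$$\begin{aligned}\frac{j_1}{\Phi(s)}&=-\log(1-\omega)-\beta-\mathbb E\big[\log(1+w^2\Lambda)\,\big|\,Z>-s\big],\\[2pt] \frac{j_2}{\Phi(s+d)}&=-\log\omega-\beta-\mathbb E\big[\log(1+w^{-2}\Lambda)\,\big|\,Z<s+d\big].\end{aligned} \tag{15}$$

*Step 1: two estimates.* Shifting $Z$ by $d/2$ gives

$$\mathbb E\frac{w^2\Lambda}{1+w^2\Lambda}=\frac w2e^{-0.72}\,\mathbb E\operatorname{sech}(1.2Z+\log w)\le0.1705\,w. \tag{16}$$

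The inequality uses (5) and the fact that a convolution of even unimodal functions is largest at zero. Hence $H(w)=\mathbb E\log(1+w^2\Lambda)$ satisfies $H'\le0.341$.

The value $H(1)$ is the conditional entropy of an equiprobable symbol $\pm1.2$ observed in unit Gaussian noise. Topsøe [13] proved that the binary entropy function is at most $(\log2)(4r(1-r))^{1/\log4}$ for $r\in[0,1]$. Here the output density is $e^{-0.72}\cosh(1.2y)\varphi(y)$, and the posterior $r$ satisfies $4r(1-r)=\operatorname{sech}^2(1.2y)$. By Jensen's inequality and (5),

$$H(1)\le(\log2)\,e^{-0.72}\,(0.7)^{1/\log2-1}<0.29.$$

*Step 2: choice of $\omega$.* At $\omega=0.54$ we have $1<w<1.084$, so $H(w)<0.32$. Since $\Phi(s)>0.69$, (15) gives

$$\frac{j_1}{\Phi(s)}>0.776-0.307-\frac{0.32}{0.69}>0,\qquad\frac{j_2}{\Phi(s+d)}>0.616-0.307-0.29>0.$$

For $j_2$, we used that conditioning on $Z<s+d$ lowers the mean of an increasing function of $Z$.

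By the definition of $j_\nu$, both $j_1$ and $j_2$ are continuous and convex in $\omega$. Also, $j_1<0$ at $\omega=0$ and $j_2<0$ at $\omega=1$. Hence $j_1>0$ on $[0.54,1]$ and $j_2>0$ on $[0,0.54]$. Moreover,

$$\partial_\omega(j_1-j_2)=\frac12\int_0^\infty\frac{(\varphi_s-\varphi_{s+d})^2}{g_\nu}>0.$$

So there is a unique $\omega(s)\in(0,1)$ with $j_1=j_2$, and it is continuous in $s$. The common value $\lambda$ is positive. By (15), this forces $\omega<2/e$ and $1-\omega<2/e$. Thus $1/1.67<w<1.67$.

*Step 3: choice of $s$.* Integration by parts gives

$$j_\nu'(s)=\varphi(s)\log\frac{2(1+w^2)}{1+w^2e^{-ds-d^2/2}}-d\,\mathbb E\Big[\frac{w^2\Lambda}{1+w^2\Lambda}\mathbf 1_{\{Z>-s\}}\Big].$$

Along $\omega=\omega(s)$, this is negative for large $s$. At $s=1/2$, (16) bounds it below by

$$0.352\log\frac{2(1+w^2)}{1.048}-0.41w.$$

This bound is decreasing in $w$, and it exceeds $0.01$ at $w=1.67$. By continuity, $j_\nu'(s)=0$ for some $s>1/2$. Fix such an $s$.

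*Step 4: the global inequality.* Let $y=s+d/2+r$ be a critical point of $g_\nu$. The posterior mean of the atom location at $y$ equals $y$. So the atoms $s$ and $s+d$ have posterior weights $\frac12-\frac rd$ and $\frac12+\frac rd$. Their prior masses sum to $1/2$, which gives

$$\frac1{2\sqrt{2\pi}\,g_\nu(y)}=e^{0.72+r^2/2}\Big(\cosh(1.2r)-\frac r{1.2}\sinh(1.2r)\Big).$$

The bracket has the power series $1-0.28r^2-0.1536r^4-\cdots$, in which all later terms are nonpositive. The right side is therefore at most

$$\exp(0.72+0.22r^2-0.1536r^4)<e^{0.8}<\tfrac12e^{3/2}.$$

Thus $g_\nu(y)>\theta$, and Lemma 5 applies.

The zeros of $j_\nu-\lambda$ are then exactly a double zero at $s$ and a simple zero at $s+d$. Since $j_\nu-\lambda\to-\lambda<0$ at $-\infty$, it is negative elsewhere on $(-\infty,s+d)$. So $(\nu,\lambda)$ is the solution at $s+d$, and the derivatives have the stated signs. ∎

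### E. The Support Set

We now return to the original channel. Let $p\to0$ and $a-b\to x$. Suppose that the contact set $\{s\le x:j_\nu(s)=\lambda\}$ is $\{x\}$ or $\{s_0,x\}$, with $j_\nu'(x)>0$ and, in the second case, $j_\nu''(s_0)<0$. Lemma 4 then shows that eventually the following hold.

- Every positive support point lies, after shifting, near a contact point.
- Near $x$, the function $j_p$ is strictly increasing, so the only possible support point is $a$.
- Near $s_0$, the function $j_p$ is strictly concave, so there is at most one support point.
- Near each atom of $\nu$ there is a support point.
- The origin is in $\mathcal S$ if $|\nu|<1/2$, and is not in $\mathcal S$ if $\lambda>0$.

We apply this in three situations.

*The case $x<\kappa$.* The solution is $(e^{-1}\delta_x,0)$, and its contact set is $\{x\}$ by (13). So eventually $\mathcal S=\{0,\pm a\}$.

*The case $x=\kappa$.* The solution is $(e^{-1}\delta_\kappa,0)$. Its other contact points are the minimizers in (1), which are zeros of $j_\nu$ of even multiplicity. The only critical value of $g_\nu$ is $e^{-1}/\sqrt{2\pi}>\theta$. By Lemma 5, there is exactly one minimizer $s_0$, and $j_\nu''(s_0)<0$. So eventually $\mathcal S$ is $\{0,\pm a\}$ or $\{0,\pm t,\pm a\}$.

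*The case $x=x_4$.* By Lemma 6, eventually $\mathcal S=\{\pm t,\pm a\}$.

The last two conclusions hold along every sequence with $p\to0$ and $a-b\to x$. Hence there is $\delta>0$ such that they hold for all small $p$ when $|a-b-\kappa|\le\delta$ and $|a-b-x_4|\le\delta$, respectively.

The support cannot be $\{0,\pm a\}$ along a sequence with $p\to0$ and $a-b\to x>\kappa$. Otherwise, Lemma 4 would give a solution $(\alpha\delta_x,0)$, which (13) excludes.

Finally, take any sequence with $p\to0$ and $a\le b+\kappa-\epsilon$. It has a subsequence on which either $a-b\to x<\kappa$ or $a-b\to-\infty$. The first alternative was treated above, and Lemmas 2 and 3 cover the second. We have proved the following theorem.

**Theorem 1.** *There are absolute constants $\delta>0$ and $x_4>2.9$ with the following property. For every $\epsilon\in(0,\delta)$ there is $p_0>0$ such that, for all $0<p<p_0$:*

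1. *If $0<a^2\le\frac13\log(12/p)-\epsilon$, then $\mathcal S=\{\pm a\}$.*
2. *If $a^2\ge\frac13\log(12/p)+\epsilon$ and $a\le b+\kappa-\epsilon$, then $\mathcal S=\{0,\pm a\}$.*
3. *If $b+\kappa+\epsilon\le a\le b+\kappa+\delta$, then $\mathcal S=\{0,\pm t,\pm a\}$ for some $t\in(0,a)$.*
4. *If $|a-b-x_4|\le\delta$, then $\mathcal S=\{\pm t,\pm a\}$ for some $t\in(0,a)$.*

*In particular, for all sufficiently small $p$, the number of mass points is not monotone in $a$.*

Applying Lemma 4 to the solution $(e^{-1}\delta_x,0)$ also gives the capacity.

**Corollary 1.** *Fix $x\le\kappa$ and let $a=b+x$. As $p\to0$, the optimal mass at the origin tends to $1-2/e$, and*

$$C=\Big(\frac2e\,\Phi(x)+o(1)\Big)p.$$

At the same amplitudes, the capacity with the arrivals known at both ends [1] is $pC_{Sm}(a)\sim\frac p2\log\log(1/p)$. It exceeds $C$ by an unbounded factor.

## IV. Other Arrival Probabilities

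### A. The Function $U(p)$

Part 1 of Theorem 1 and Lemma 2 determine $U(p)$ as $p\to0$. We now examine $p$ near $1$.

For the binary input, $|\ell_a(y)|\le2a|y|$ and $f\ge pg_F$. These bounds justify differentiation in $p$ up to $p=1$, with derivatives continuous in $(a,p)$. Since $i(a)=I(T;Y)$,

$$\partial_p\,i(a)=\int(\varphi_a-\varphi)\,\ell_a\,dy,\qquad\partial_p\,i(0)=\int\frac{\varphi\,(\varphi-g_F)}f\,dy.$$

At $p=1$ we have $f(y)=e^{-a^2/2}\cosh(ay)\varphi(y)$, and so

$$\partial_p\Delta(a,1)=\Delta(a,1)+1+\frac{a^2}2-e^{a^2/2}\,\mathbb E\operatorname{sech}(aZ).$$

By (4) and continuity, $\Delta(a_1,1)=0$. Since $1.66<a_1<1.67$, (5) gives

$$\mathbb E\operatorname{sech}(a_1Z)<0.585<0.59<\big(1+a_1^2/2\big)e^{-a_1^2/2}.$$

Therefore $\partial_p\Delta>0$ near $(a_1,1)$. We deduce that $\Delta(a,p)<0$ for all $a\ge a_1$ when $p<1$ is close to $1$, by covering three ranges.

- For $a$ in a small interval $[a_1,a_2]$, this follows from $\Delta(a,1)\le0$ and $\partial_p\Delta>0$.
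- For $a\ge a_3$ with $a_3$ large, we have $i(a)\le\log2$. With $B=[-1,1]$, we have $f(B)\le1-p+Q(a-1)$, so (2) gives $i(0)>\log2$.
- On $[a_2,a_3]$, it follows from $\Delta(a,1)<0$ and compactness.

This proves the following.

**Theorem 2.** *As $p\to0$, $U(p)^2=\frac13\log(12/p)+o(1)$. For all $p<1$ sufficiently close to $1$, $U(p)<U(1)$. In particular, $U$ is not monotone on $(0,1]$.*

### B. Large Amplitudes

Fix $p\in(0,1)$. Since $f\ge(1-p)\varphi$, convexity of the divergence gives

$$i(t)\le\frac{pt^2}2+\log\frac1{1-p}.$$

Revealing the arrival to the receiver adds at most $\log2$ to the mutual information. Hence $C\ge pC_{Sm}(a)-\log2\to\infty$ as $a\to\infty$. Because $i=C$ on $\mathcal S$, the support avoids $[-1,1]$ for all large $a$.

By (8), $i'$ is real analytic on $(0,\infty)$. Indeed, $\mathbb EM$ is a Gaussian convolution of a bounded function, and $\mathbb E\rho=t^{-1}\int\sigma(v)\varphi(z+v/t)\,dv$. Moreover, $i'(t)\ge p(pt-a)>0$ for large $t$, so $i$ is not constant. It therefore has finitely many maximizers in $[1,a]$. Symmetry and the bound $|\mathcal S|\ge e^C$ now give our last result.

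**Theorem 3.** *For every fixed $p\in(0,1)$, $|\mathcal S|$ is finite and even for all sufficiently large $a$, and it tends to infinity with $a$.*

## V. Conclusion

We showed that the one-at-a-time growth of the optimal support under a static amplitude constraint fails for every on-off arrival probability $p\in(0,1)$. For sufficiently rare arrivals, monotonicity fails as well: the optimal input has two, three, five and four mass points on successive ranges of the amplitude. We located the first two transitions up to $o(1)$ as $p\to0$, and we showed that the binary threshold $U(p)$ is not monotone. It remains open which moderate values of $p$ admit a decrease in the number of mass points. In particular, our results do not conflict with the sequence two, three, four observed in [1] at $p=1/2$.
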